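# Sensitivity and Coverage of Gain Schedules for the State Transition Matrix of an LTV System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once the initial and terminal state covariances of an $n$-dimensional linear time-varying (LTV) system are fixed, its closed-loop state transition matrix is determined up to a rotation. We ask what fraction of these rotations one family of feedback gains can realize if the trajectories have relative sensitivity at most $L$ to the target, measured in the spectral norm. For every LTV system with $n\ge2$ and every $L\ge1$, we show that the fraction is at most $\exp[-c(n/L+n^2/L^2)]$, where $c>0$ is an absolute constant. If $L\ge2$ and the horizon splits into five subintervals with positive definite Gramians, then gains built from a matrix Riccati differential equation (RDE) attain the fraction $\exp[-2(n/L+n^2/L^2)]$. The main tool is a spectral-norm concentration inequality on the spin group.

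## I. Introduction

Let the LTV system
$$\dot x(t)=A(t)x(t)+B(t)u(t),\qquad x(t)\in\mathbb R^n,\quad 0\le t\le T,\tag{1}$$
be closed by a feedback $u=K(t)x$. The closed-loop state transition matrix $\Phi(t,0)$ takes values in the group $\mathrm{GL}^+(n,\mathbb R)$ of matrices with positive determinant. It carries an initial state covariance $\Sigma_0$ to $\Phi(t,0)\Sigma_0\Phi(t,0)^{\mathsf T}$.

The assignment of $\Phi(T,0)$ was studied by Brockett [1] and by Abdelgalil and Georgiou [2]. For a constant controllable pair $(A,B)$, it is proved in [2] that every target in $\mathrm{GL}^+(n,\mathbb R)$ is reachable in any positive time. It is also proved there that, for $n\ge2$, the gain cannot depend continuously on the target over the whole group.

Liu, Zhang, and Tsiotras [3] extended the reachability result to LTV systems under a rank condition on five subintervals. They also showed that the covariance can be assigned by a gain that is continuous in the data. For the transition matrix, they obtained continuous gains on three explicit sets of targets [3, Propositions 1–3].

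The two problems in [3] differ by exactly a rotation, since the matrices in $\mathrm{GL}^+(n,\mathbb R)$ that carry $\Sigma_0\succ0$ to $\Sigma_{\mathrm f}\succ0$ are
$$\Phi_{\mathrm f}(Q)=\Sigma_{\mathrm f}^{1/2}Q\,\Sigma_0^{-1/2},\qquad Q\in\mathrm{SO}(n).\tag{2}$$
We will see that, for a controllable system, the three sets in [3] contain at most a fraction $2^{-n(n-1)/4}$ of these targets. This raises two questions: a) How far can such sets be enlarged? b) How many well-behaved families of gains are needed to serve all targets?

Continuity alone is too weak a requirement to reveal the cost. A closed Riemannian manifold has a continuous motion planner on a set of full measure [4]. The number of continuous rules needed on $\mathrm{SO}(n)$ is its Lusternik–Schnirelmann category [5], which is at most $n(n-1)/2+1$. We therefore bound the sensitivity of the trajectories to the target by a number $L$.

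This leads to a concentration problem on the double cover $\mathrm{Spin}(n)$. Classical concentration in the Frobenius norm [6, Ch. 5], applied directly, gives only an exponent of order $n/L^2$. Odd parts of Frobenius-Lipschitz functions on $\mathrm{Spin}(n)$ are estimated in [7]. The level-$d$ inequalities of [8] concern sets of measure at least $e^{-cn}$. The exponent needed here is of order $n/L+n^2/L^2$, and we know of no earlier bound of this order.

This paper makes three contributions. First, we prove a limit on coverage that holds for every system and every choice of gains. Second, we match it up to the constant in the exponent, for $L\ge2$, under the hypotheses of [3, Theorem 1]. Third, we deduce that $e^{\Omega(n^2)}$ families of bounded sensitivity are needed to serve all targets.

Sections II and III state the problems and the results. Section IV proves the concentration inequality, and Section V applies it to (1). Section VI gives the matching construction. An example and some remarks follow in Sections VII and VIII. Auxiliary proofs are collected in the Appendix.

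## II. Problem Formulation

Throughout, $n\ge2$, the matrices $A(t)$ and $B(t)$ are bounded and measurable, and gains are integrable. We write $\|\cdot\|$ for the spectral norm and $\mu$ for the Haar probability measure on $\mathrm{SO}(n)$. The covariances $\Sigma_0,\Sigma_{\mathrm f}\succ0$ are arbitrary but fixed.

A *schedule* on a Borel set $\mathcal D\subseteq\mathrm{SO}(n)$ assigns to each $Q\in\mathcal D$ a gain $K_Q$ whose closed-loop transition matrix satisfies $\Phi_Q(T,0)=\Phi_{\mathrm f}(Q)$. Its *coverage* is $\mu(\mathcal D)$. Let $X_Q(t)\triangleq\Phi_Q(t,0)\Sigma_0^{1/2}$. The schedule has *sensitivity at most $L$* if
$$\|X_Q(t)^{-1}X_{Q'}(t)-I_n\|\le L\|Q-Q'\|\quad\text{for all }Q,Q'\in\mathcal D,\ t\in[0,T].\tag{3}$$

To interpret (3), start two closed loops at the same state $x_0$ with $x_0^{\mathsf T}\Sigma_0^{-1}x_0\le1$. Then (3) says that their states differ by at most $L\|Q-Q'\|$ in the Mahalanobis norm of the current covariance $X_QX_Q^{\mathsf T}$.

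The condition also follows from Lipschitz dependence of the gain, because
$$\tfrac{\mathrm d}{\mathrm dt}\big(X_Q^{-1}X_{Q'}\big)=X_Q^{-1}B(K_{Q'}-K_Q)X_{Q'}.$$
If always $\|X_Q(t)^{\pm1}\|\le\beta$ and $\int_0^T\|B(K_Q-K_{Q'})\|\,\mathrm dt\le L_K\|Q-Q'\|$, then (3) holds with $L=\beta^2L_K$.

**Problem 1.** Estimate the supremum $V(L)$ of the coverages of all schedules with sensitivity at most $L$.

**Problem 2.** Estimate the least number $N(L)$, possibly infinite, of such schedules whose domains cover $\mathrm{SO}(n)$.

## III. Main Results

Let $\Phi_A$ be the state transition matrix of $A(t)$, and let
$$H(t,s)\triangleq\int_s^t\Phi_A(s,\tau)B(\tau)B(\tau)^{\mathsf T}\Phi_A(s,\tau)^{\mathsf T}\mathrm d\tau$$
be the controllability Gramian. An *RDE arc* is a gain $K=-B^{\mathsf T}\Pi$ on a subinterval, where the possibly nonsymmetric matrix $\Pi$ solves
$$\dot\Pi=-A^{\mathsf T}\Pi-\Pi A+\Pi BB^{\mathsf T}\Pi.\tag{4}$$
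Define
$$\omega(L)\triangleq\frac nL+\frac{n^2}{L^2}.$$
The following assumption is the hypothesis of [3, Theorem 1]. It is used only for the construction.

**Assumption 1.** For some $0=t_0<t_1<\dots<t_5=T$, all five Gramians $H(t_j,t_{j-1})$ are positive definite.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every system (1), all $\Sigma_0,\Sigma_{\mathrm f}\succ0$, and all $L\ge1$,*
$$V(L)\le e^{-c\,\omega(L)}.$$

**Theorem 2.** *Under Assumption 1, for all $\Sigma_0,\Sigma_{\mathrm f}\succ0$ and all $L\ge2$,*
$$V(L)\ge e^{-2\,\omega(L)}.$$
*This coverage is achieved by a schedule whose gains consist of five RDE arcs.*

Under Assumption 1, the sensitivity needed to serve any fixed fraction in $(0,1)$ of the targets is therefore of order exactly $n$. Additional actuators cannot lower this order.

**Corollary 1.** *For every system (1) and every $L\ge1$, we have $N(L)\ge e^{c\,\omega(L)}$. If $(A,B)$ is constant and controllable and $L\ge4$, then $N(L)\le\lceil n^2e^{8\omega(L)}\ln L\rceil$.*

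For constant controllable pairs, the least sensitivity at which polynomially many schedules suffice is thus of order $n/\sqrt{\ln n}$.

**Proposition 1.** *Let $H(T,0)\succ0$. The rotations $Q$ for which $\Phi_{\mathrm f}(Q)$ satisfies the hypotheses of any of [3, Propositions 1–3] form a set of measure at most $2^{-n(n-1)/4}$.*

By Theorem 1, no construction with bounded sensitivity can remove the order $n^2$ from this exponent.

Theorem 1 rests on a geometric inequality. Let $\mathrm{Spin}(n)$ be the connected double cover of $\mathrm{SO}(n)$, with kernel $\{1,\zeta\}$, Haar probability measure $\tilde\mu$, and exponential map $\exp$. Let
$$\mathcal B_r\triangleq\{\exp\Omega:\ \Omega^{\mathsf T}=-\Omega,\ \|\Omega\|\le r\}.$$
Call a compact set $\mathcal E\subseteq\mathrm{Spin}(n)$ *$r$-separated* if $\mathcal E\mathcal B_r\cap\zeta\mathcal E\mathcal B_r=\emptyset$.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for $0<r\le1$, every $r$-separated set satisfies*
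$$2\tilde\mu(\mathcal E)\le e^{-c_0(nr+n^2r^2)}.$$

**Remark 1.** Suppose a real function $f$ satisfies $f(\zeta g)=-f(g)$ and $|f(g\exp\Omega)-f(g)|\le\|\Omega\|$. Then $\{f\ge2r\}$ is $r$-separated, so $\tilde\mu\{|f|\ge2r\}\le e^{-c_0(nr+n^2r^2)}$ for $0<r\le1$.

## IV. Separated Sets in the Spin Group

We prove Theorem 3 by treating the two terms of the exponent separately. Let $J_i$ generate rotations in the coordinate plane $(2i-1,2i)$. These matrices commute, $\|\sum_i\theta_iJ_i\|=\max_i|\theta_i|$, and $\exp(2\pi J_i)=\zeta$.

### A. The Linear Term

The first argument is of Brunn–Minkowski type, in the spirit of the bound for blocking cycles in a discrete torus [9].

**Lemma 1.** *If $\mathcal E$ is $r$-separated and $0<r\le1$, then $2\tilde\mu(\mathcal E)\le(1-r/\pi)^{\lfloor n/2\rfloor}$.*

*Proof.* Let $\mathcal E_0=\mathcal E$ and $\mathcal E_i=\mathcal E_{i-1}\exp([-r,r]J_i)$ for $i\le\lfloor n/2\rfloor$. All these sets lie in $\mathcal E\mathcal B_r$, so each has measure at most $1/2$.

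A coset $g\exp(\mathbb RJ_i)$ is a circle of length $4\pi$ on which $\zeta$ acts by a half turn. Hence $\mathcal E_i$ meets it in a set of length $l\le2\pi$. This set is the $r$-neighborhood of the part of $\mathcal E_{i-1}$ in the circle, and it is not the whole circle. That part of $\mathcal E_{i-1}$ is therefore empty or has length at most $l-2r\le(1-r/\pi)l$.

Averaging over $g$ gives $\tilde\mu(\mathcal E_{i-1})\le(1-r/\pi)\tilde\mu(\mathcal E_i)$. Iterating proves the claim. ∎

### B. A Test Function Bound

For the quadratic term we adapt the idea of Delsarte's linear programming method [10]. In this subsection and the next, $n=2k+1$.

We recall the representation theory of $\mathrm{Spin}(2k+1)$ [11, Ch. VI]. Its irreducible representations are indexed by tuples $0<\ell_1<\dots<\ell_k$ whose entries are all in $\mathbb Z+\frac12$ or all in $\mathbb Z$. The element $\zeta$ acts as $+1$ in the first case and as $-1$ in the second. Let $\Lambda$ be the set of integer tuples. The trivial representation has index $\rho=(\frac12,\frac32,\dots,k-\frac12)$.

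Let $\mathcal W$ be the group of signed permutations, and set
$$\Theta_\ell(\theta)=\sum_{w\in\mathcal W}\det(w)e^{\mathrm i\langle w\ell,\theta\rangle},\qquad\varpi(\ell)=\prod_i\ell_i\prod_{i<j}(\ell_j^2-\ell_i^2).$$
Weyl's formulas state that the representation $\ell$ has dimension $d_\ell=\varpi(\ell)/\varpi(\rho)$, and that its character at $e_\theta\triangleq\exp\sum_i\theta_iJ_i$ is $\chi_\ell(\theta)=\Theta_\ell(\theta)/\Theta_\rho(\theta)$.

**Lemma 2.** *Let $F:\mathbb R^k\to\mathbb R$ be $\mathcal W$-invariant. Suppose that $F$ is the Fourier transform of a finite signed measure supported in $[-r',r']^k$, where $r'<r$. Then every $r$-separated set satisfies*
$$2\tilde\mu(\mathcal E)F(\rho)^2\le\sup_{\ell\in\Lambda}F(\ell)^2.$$

*Proof.* Convolve the measure with a smooth $\mathcal W$-invariant probability density of small support. This does not increase $|F|$ and changes $F(\rho)$ arbitrarily little. We may thus assume that the measure has a smooth density supported in $[-r,r]^k$. Differentiating the density gives a smooth $\psi$, supported in the same cube, such that
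$$\varpi(\ell)F(\ell)=\int\psi(\theta)e^{\mathrm i\langle\ell,\theta\rangle}\mathrm d\theta.$$

Define a bounded operator on $L^2(\tilde\mu)$ by
$$(\mathcal Tf)(g)=\frac1{|\mathcal W|\varpi(\rho)}\iint f(ghe_\theta h^{-1})\,\Theta_\rho(\theta)\psi(\theta)\,\mathrm d\tilde\mu(h)\,\mathrm d\theta.$$
By Schur's lemma, the average over $h$ multiplies each matrix coefficient of the representation $\ell$ by $\chi_\ell(\theta)/d_\ell$. Since $\varpi(w\ell)=\det(w)\varpi(\ell)$, the operator $\mathcal T$ multiplies it by
$$\frac1{|\mathcal W|\varpi(\ell)}\sum_{w\in\mathcal W}\det(w)\varpi(w\ell)F(w\ell)=F(\ell).$$

Let $f_+$ and $f_-$ be the indicator functions of $\mathcal E$ and $\zeta\mathcal E$. The functions $\mathcal Tf_+$ and $\mathcal Tf_-$ vanish outside the disjoint sets $\mathcal E\mathcal B_r$ and $\zeta\mathcal E\mathcal B_r$, respectively. Hence
$$\|\mathcal T(f_++f_-)\|_2=\|\mathcal T(f_+-f_-)\|_2.$$
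Projecting onto the constants shows that the left side is at least $2\tilde\mu(\mathcal E)|F(\rho)|$. The function $f_+-f_-$ changes sign under $\zeta$, so its Peter–Weyl expansion involves only $\Lambda$. The right side is therefore at most $\sqrt{2\tilde\mu(\mathcal E)}\,\sup_\Lambda|F|$. Comparing the two bounds proves the claim. ∎

### C. Construction of the Test Function

We need a function of small bandwidth that is much larger at $\rho$ than at any point of $\Lambda$. Start with
$$\gamma(x)\triangleq\frac32\int_{-1}^1(1-|t|)^2e^{\mathrm ixt}\mathrm dt=\frac{6(x-\sin x)}{x^3}.$$
This function is smooth and even, and $0<\gamma\le1$. Moreover,
$$\gamma'(x)=-\frac{6(2+\cos x)}{x^4}\Big[x-\frac{3\sin x}{2+\cos x}\Big]<0\qquad(x>0),$$
because the bracket vanishes at $0$ and has derivative $(1-\cos x)^2/(2+\cos x)^2$.

Put $z_j=\gamma(j/k)$, so that $z_1>\dots>z_k$. For $y\in\mathbb R^k$, define $h_q(y)$ by
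$$\sum_{q\ge0}h_q(y)s^q=\prod_{i=1}^k\frac{1-(y_i-z_k)s}{1-(z_i-z_k)s}.\tag{5}$$
Each $h_q$ is symmetric in $y$ and has degree at most one in each $y_i$. For positive integers $p$ and $\nu$, let
$$\Delta(y)\triangleq\det\big[h_{a+b+1}(y)\big]_{a,b=0}^{p-1},\qquad F(\ell)\triangleq\Delta(y)\prod_{i=1}^k\Big(\frac{y_i}{z_i}\Big)^{\nu p},\quad y_i=\gamma(\ell_i/k).\tag{6}$$
The choice is guided by Kronecker's observation that such a Hankel determinant vanishes on rational functions of degree less than $p$.

The function $F$ is $\mathcal W$-invariant and has degree at most $(\nu+1)p$ in each $y_i$. It is thus the Fourier transform of a finite signed measure supported in $[-r',r']^k$, with
$$r'=(\nu+1)p/k.\tag{7}$$

**Lemma 3.** *For every $\ell\in\Lambda$, we have $|F(\ell)|\le\nu^{-p^2}$.*

*Proof.* The $\ell_i$ are distinct positive integers. The numerator factors in (5) with $\ell_i\le k$ therefore cancel distinct denominator factors. The other numerator factors have $y_i<z_k$. So (5) takes the form
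$$\prod_j\frac{1+\beta_js}{1-\alpha_js},\qquad\alpha_j,\beta_j\ge0.$$

For any such series, all minors of the Toeplitz matrix $[h_{j-i}]$ are nonnegative, where $h_q=0$ for $q<0$ [12]. In particular, $s_\lambda\triangleq\det[h_{\lambda_a-a+b}]\ge0$ for every partition $\lambda$. This is the positivity that underlies Thoma's characters [13].

We also use the polynomial identity
$$h_1^q=\sum_{\lambda\vdash q}f^\lambda s_\lambda,$$
where $f^\lambda$ is $q!$ divided by the product of the hook lengths of $\lambda$ [14, Ch. 7].

Take $q=p^2$, and let $\lambda$ be the $p\times p$ square. Reversing the rows of $\Delta$ gives $|\Delta|=s_\lambda$. The hook lengths of the square have arithmetic mean $p$, so $f^\lambda\ge(p^2)!/p^{p^2}\ge(p/e)^{p^2}$. Dropping the other terms of the identity yields
$$|\Delta|\le(eh_1/p)^{p^2},\qquad h_1=\sum_i(z_i-y_i).$$

Since $\ell_i\ge i$, we have $0<y_i\le z_i\le1$, and hence $y_i/z_i\le e^{-(z_i-y_i)}$. It follows that
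$$|F(\ell)|\le(eh_1/p)^{p^2}e^{-\nu ph_1}.$$
The right side is largest at $h_1=p/\nu$, where it equals $\nu^{-p^2}$. ∎

At $\rho$, the $y_i$ interlace the $z_i$ and nothing cancels in (5). This gives the following bound, which is proved in the Appendix.

**Lemma 4.** *There is an absolute constant $c_1\in(0,1)$ such that $|F(\rho)|\ge c_1^{p^2}$ whenever $1\le p\le k/4$, for every $\nu$.*

*Proof of Theorem 3.* Fix $\nu=\lceil e/c_1\rceil\ge3$. If $nr<4(\nu+2)$, then $n^2r^2\le4(\nu+2)nr$, and the bound $2\tilde\mu(\mathcal E)\le e^{-nr/(3\pi)}$ from Lemma 1 suffices.

Suppose instead that $nr\ge4(\nu+2)$. Let $k=\lfloor(n-1)/2\rfloor\ge n/4$ and $p=\lfloor kr/(\nu+2)\rfloor$. Then $1\le p\le k/4$, $p\ge nr/(8(\nu+2))$, and $r'<r$ in (7). For odd $n$, Lemmas 2–4 give
$$2\tilde\mu(\mathcal E)\le(\nu c_1)^{-2p^2}\le e^{-2p^2}.\tag{8}$$

For even $n$, each set $g^{-1}\mathcal E\cap\mathrm{Spin}(n-1)$ is $r$-separated in $\mathrm{Spin}(n-1)$. Its measure in that subgroup, averaged over $g$, equals $\tilde\mu(\mathcal E)$. So (8) holds in this case too. Since $n^2r^2\ge nr$, the theorem follows. ∎

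## V. Coverage Analysis of Arbitrary Schedules

A schedule selects one of the two lifts of each target to the spin group. Bounded sensitivity forces the selected lifts to form a separated set.

*Proof of Theorem 1.* The group $\mathrm{GL}^+(n,\mathbb R)$ deformation retracts onto $\mathrm{SO}(n)$. It therefore has a double covering group in which the preimage of $\mathrm{SO}(n)$ is $\mathrm{Spin}(n)$.

The convex set $\mathcal O=\{M:\|M-I_n\|<1\}$ has a unique continuous lift $\iota$ with $\iota(I_n)=1$. Let
$$\mathcal V=\iota\big(\{M:\|M-I_n\|<1/L\}\big).$$
This set is open and disjoint from $\zeta\mathcal V$.

Consider a schedule on $\mathcal D\ne\emptyset$ that satisfies (3), and fix $Q_0\in\mathcal D$. Let $g_Q(t)$ be the lift of $X_{Q_0}(t)^{-1}X_Q(t)$ with $g_Q(0)=1$. Then $g_Q(T)$ lies above $Q_0^{-1}Q$. Moreover, $g_Q(t)^{-1}g_{Q'}(t)$ is the lift of $X_Q(t)^{-1}X_{Q'}(t)$ that starts at $1$.

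We claim that $g_Q(T)^{-1}g_{Q'}(T)\notin\zeta\mathcal V$ for all $Q,Q'\in\mathcal D$. Otherwise $\|Q-Q'\|<1/L$, and by (3) the path $X_Q^{-1}X_{Q'}$ stays in $\mathcal O$. Its lift then ends at $\iota(Q^{-1}Q')\in\mathcal V$, a contradiction.

Let $\mathcal E$ be the closure of $\{g_Q(T):Q\in\mathcal D\}$. Since $\mathcal V$ is open, the claim gives $\mathcal E^{-1}\mathcal E\cap\zeta\mathcal V=\emptyset$.

Set $r=1/(3L)$. If $\|\Omega\|,\|\Omega'\|\le r$, then the path $\exp(\tau\Omega)\exp(-\tau\Omega')$, $0\le\tau\le1$, projects to within $2r<1/L$ of $I_n$. Thus $\mathcal B_r\mathcal B_r^{-1}\subseteq\mathcal V$, and $\mathcal E$ is $r$-separated.

The projection of $\mathcal E$ contains $Q_0^{-1}\mathcal D$, so Theorem 3 gives
$$\mu(\mathcal D)\le2\tilde\mu(\mathcal E)\le e^{-c_0\omega(L)/9}.\qquad∎$$

**Remark 2.** The bound survives a large terminal error. Suppose that (3) holds but $Y_Q=\Sigma_{\mathrm f}^{-1/2}X_Q(T)$ satisfies only $\|Y_Q-Q\|\le1/2$. Extend each path by the segment $\Sigma_{\mathrm f}^{1/2}[(1-s)Y_Q+sQ]$, $0\le s\le1$. The inverse of the bracket has norm at most $2$, and $\|Y_Q-Y_{Q'}\|\le\frac32L\|Q-Q'\|$. The extended paths therefore satisfy (3) with $3L$. The proof above uses only continuous paths in $\mathrm{GL}^+(n,\mathbb R)$ with a common starting point, so $\mu(\mathcal D)\le e^{-c\,\omega(3L)}$.

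## VI. Coverage Analysis of RDE Schedules

As in [2], [3], we concatenate five RDE arcs. We use a fourth root of the target in place of the positive definite factorization employed there.

For $t\in[t_{j-1},t_j]$, let
$$W_j(t)=\int_{t_{j-1}}^t\Phi_A(0,\tau)B(\tau)B(\tau)^{\mathsf T}\Phi_A(0,\tau)^{\mathsf T}\mathrm d\tau,\qquad\bar W_j=W_j(t_j).$$
Assumption 1 gives $\bar W_j\succ0$.

Suppose that $X(t)=\Phi_A(t,0)[M_0+W_j(t)M_1]$ is invertible on this subinterval, with $M_0$ and $M_1$ constant. Differentiation shows that
$$\Pi(t)=-\Phi_A(0,t)^{\mathsf T}M_1X(t)^{-1}\tag{9}$$
solves (4) and that $\dot X=(A-BB^{\mathsf T}\Pi)X$. Every such path is therefore produced by an RDE arc. For invertible $C$, define
$$Z_j(t;C,R)\triangleq C+W_j(t)\big(C^{-\mathsf T}R-\bar W_j^{-1}C\big).$$
This path joins $C$ to $\bar W_jC^{-\mathsf T}R$.

The next two lemmas are proved in the Appendix. The first adds a norm bound to the existence result [3, Lemma 3].

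**Lemma 5.** *If $R+R^{\mathsf T}\succeq2\kappa I_n$ with $\kappa>0$, then $Z_j(t;C,R)$ is invertible and*
$$\|Z_j(t;C,R)^{-1}W_j(t)C^{-\mathsf T}\|\le1/\kappa.$$

For $0<\delta<1$, let
$$\mathcal D_\delta\triangleq\{Q\in\mathrm{SO}(n):\sigma_{\min}(I_n+Q)\ge2\delta\}.$$
Equivalently, all rotation angles $\theta\in[0,\pi]$ of $Q$ satisfy $\cos(\theta/2)\ge\delta$.

**Lemma 6.** *We have* $(1+\delta)^{-n}(1-\delta^2)^{n(n-1)/4}\le\mu(\mathcal D_\delta)\le(1-\delta^2)^{n(n-1)/4}$.

*Proof of Theorem 2.* Let $\delta=8/(5L)\le4/5$. For $Q\in\mathcal D_\delta$, let $S=Q^{1/2}$ and $R=Q^{1/4}$ be the principal roots. They are rotations, with $S+S^{\mathsf T}\succeq2\delta I_n$ and $R+R^{\mathsf T}\succeq\sqrt2I_n$.

First, we build the trajectory. Put $C_0=\Sigma_0^{1/2}$, $C_j=\bar W_jC_{j-1}^{-\mathsf T}$ for $j=1,\dots,4$, and
$$Y=\big(C_4^{\mathsf T}\bar W_5^{-1}\Phi_A(0,T)\Sigma_{\mathrm f}\Phi_A(0,T)^{\mathsf T}\bar W_5^{-1}C_4\big)^{1/2}\succ0.$$
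None of these matrices depends on $Q$. Define
$$X(t)=\begin{cases}\Phi_A(t,0)Z_j(t;C_{j-1},R)R^{j-1},&t\in[t_{j-1},t_j],\ j\le4,\\ \Phi_A(t,0)Z_5(t;C_4,Y)Q,&t\in[t_4,T].\end{cases}\tag{10}$$
The pieces agree at the junctions and are invertible by Lemma 5. Also, $X(0)=\Sigma_0^{1/2}$ and $X(T)X(T)^{\mathsf T}=\Sigma_{\mathrm f}$.

Hence $X(T)=\Sigma_{\mathrm f}^{1/2}Q_*Q$ for an orthogonal matrix $Q_*$ independent of $Q$. Continuity of the determinant gives $\det Q_*=1$. We have obtained a schedule on $Q_*\mathcal D_\delta$.

Second, we bound its sensitivity. Let primes refer to another element $Q'$ of $\mathcal D_\delta$. Then
$$Q-Q'=S(S-S')+(S-S')S'.$$
If $u$ and $v$ are leading left and right unit singular vectors of $S-S'$, this gives
$$u^{\mathsf T}(Q-Q')v=\|S-S'\|\,(u^{\mathsf T}Su+v^{\mathsf T}S'v)\ge2\delta\|S-S'\|.$$
Repeating the argument for $R^2=S$ yields $\|R-R'\|\le\|Q-Q'\|/(2\sqrt2\,\delta)$.

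On the $j$th subinterval, with $j\le4$, Lemma 5 gives
$$X^{-1}X'=R^{1-j}\big[I_n+\Gamma(R'-R)\big]R'^{\,j-1},\qquad\|\Gamma\|\le\sqrt2.$$
Therefore,
$$\|X^{-1}X'-I_n\|\le(3+\sqrt2)\|R-R'\|\le\frac8{5\delta}\|Q-Q'\|=L\|Q-Q'\|.$$
On the last subinterval, $X^{-1}X'=Q^{-1}Q'$. So (3) holds throughout.

Lastly, $-\ln(1-\delta^2)\le3\delta^2$ for $\delta\le4/5$. Lemma 6 then gives
$$\mu(\mathcal D_\delta)\ge\exp\big(-n\delta-\tfrac34n^2\delta^2\big)\ge e^{-2\omega(L)}.\tag{11}$$
This completes the proof. ∎

**Remark 3.** To implement the schedule, compute $C_0,\dots,C_4$, $Y$, and $Q_*$ once. For a target rotation $Q_*Q$, take $R=Q^{1/4}$, form the path (10), and read off the gain from (9). The formula does not involve $L$. It is continuous in $Q$ wherever $\det(I_n+Q)\ne0$, which is a set of full measure.

## VII. Example

Take $n=20$ and any system that satisfies Assumption 1. By Proposition 1, the sets of [3, Propositions 1–3] contain at most a fraction $2^{-95}$ of the targets (2). Theorem 2 guarantees coverage $e^{-4}>0.018$ at $L=20$, and $e^{-0.22}>0.80$ at $L=200$.

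By Theorem 1, keeping either coverage as $n$ grows forces $L$ to grow linearly. This is so even for the fully actuated system $\dot x=u$.

## VIII. Concluding Remarks

Under Assumption 1 and for $L\ge2$, the best coverage satisfies
$$-\ln V(L)=\Theta\big(n/L+n^2/L^2\big),$$
uniformly over systems, horizons, and boundary covariances. The limit on coverage needs no controllability assumption, and RDE gains meet it up to the constant in the exponent.

The constant $c$ produced by the proof is small, and we have not optimized it. We also do not know whether the spectral-norm balls have exactly the largest measure among $r$-separated sets.

## Appendix

*Proof of Lemma 4.* At $\ell=\rho$, we have $y_i=\gamma((i-\frac12)/k)$, so
$$y_1>z_1>y_2>z_2>\dots>y_k>z_k.$$
In particular, $|F(\rho)|\ge|\Delta(y)|$. Consider the partial fraction expansion
$$\prod_i\frac{z-y_i}{z-z_i}=1+\sum_j\frac{\sigma_j}{z-z_j},\qquad\sigma_j=(z_j-y_j)\prod_{i\ne j}\frac{z_j-y_i}{z_j-z_i}.$$
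Interlacing makes every $\sigma_j$ negative. Substituting $z=z_k+1/s$ and comparing with (5) gives $h_q=\sum_j\sigma_j(z_j-z_k)^{q-1}$ for $q\ge1$. The Cauchy–Binet formula now yields
$$|\Delta(y)|=\sum_{\substack{\mathcal I\subseteq\{1,\dots,k\}\\|\mathcal I|=p}}\ \prod_{j\in\mathcal I}|\sigma_j|\prod_{\substack{i,j\in\mathcal I\\i\ne j}}|z_i-z_j|.\tag{12}$$

To estimate the factors, write $\gamma(u)-\gamma(v)=(v-u)\eta(u,v)$, where
$$\eta(u,v)=-\int_0^1\gamma'\big(u+t(v-u)\big)\,\mathrm dt.$$
On $[0,1]\times[\frac12,1]$, the function $\eta$ is smooth and positive. Hence $\eta\ge c_2$ and $|\partial_u\ln\eta|\le c_3$ there, for absolute constants $c_2,c_3>0$. For $j>k/2$, it follows that
$$|\sigma_j|\ge\frac{c_2}{2k}\,e^{-c_3/2}\prod_{d=1}^{j-1}\Big(1+\frac1{2d}\Big)\prod_{d=1}^{k-j}\Big(1-\frac1{2d}\Big).$$
Since $j-1\ge k-j$, the two products together are at least $\prod_{d\ge1}(1-\frac1{4d^2})=2/\pi$. So there is an absolute $c_4\in(0,1]$ such that
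$$|\sigma_j|\ge c_4/k,\qquad|z_i-z_j|\ge c_4|i-j|/k\qquad(i,j>k/2).$$

Let $q=\lfloor k/(4p)\rfloor\ge k/(8p)$, and consider the blocks
$$\{k-2aq-d:0\le d<q\},\qquad a=0,\dots,p-1.$$
They lie in $(k/2,k]$, and indices in blocks $a$ and $b$ differ by at least $|a-b|q$. Keep in (12) only the $q^p$ sets with one index in each block. This gives
$$|\Delta(y)|\ge\Big(\frac{c_4q}k\Big)^{p^2}\prod_{a=0}^{p-1}a!\,(p-1-a)!.$$
Finally, $a!\,(p-1-a)!\ge(p-1)!/2^{p-1}\ge(p/(4e))^p$. The lemma follows with $c_1=c_4/(32e)$. ∎

*Proof of Lemma 5.* Write $W=W_j(t)$ and $\bar W=\bar W_j$. From $0\preceq W\preceq\bar W$, we get $W-W\bar W^{-1}W\succeq0$.

Suppose that $Z_j(t;C,R)v=WC^{-\mathsf T}w$. Set $x=Cv$ and $\xi=\bar W^{-1}x+C^{-\mathsf T}(w-Rv)$. Then $x=W\xi$, and
$$v^{\mathsf T}(w-Rv)=x^{\mathsf T}(\xi-\bar W^{-1}x)=\xi^{\mathsf T}(W-W\bar W^{-1}W)\xi\ge0.$$
Thus $\kappa\|v\|^2\le v^{\mathsf T}w$, and so $\|v\|\le\|w\|/\kappa$. The case $w=0$ proves invertibility, and the general case proves the bound. ∎

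*Proof of Lemma 6.* Let $\theta_1,\dots,\theta_k\in[0,\pi]$ be the rotation angles of a Haar-distributed $Q$, where $k=\lfloor n/2\rfloor$. Put $x_i=\sin^2(\theta_i/2)$. We use two consequences of Weyl's integration formula [6, Ch. 3].

i) The density of $x\in[0,1]^k$ is proportional to
$$\prod_{i<j}(x_i-x_j)^2\prod_ix_i^{\pm1/2}(1-x_i)^{-1/2},$$
with the plus sign for odd $n$ and the minus sign for even $n$.

ii) The one-point intensity of the angles is a sum of squares of $k$ orthonormal sine or cosine functions on $[0,\pi]$. It is therefore at most $2k/\pi\le n/\pi$.

The set $\mathcal D_\delta$ is the event $\max_ix_i\le1-\delta^2$. Rescaling every $x_i$ by $1-\delta^2$ in i) gives
$$\mu(\mathcal D_\delta)=(1-\delta^2)^{n(n-1)/4}\ \mathbb E\prod_i\big(1+\delta^2\tan^2(\theta_i/2)\big)^{-1/2}.$$
The expectation is at most $1$. By Jensen's inequality, fact ii), and the integral
$$\int_0^\pi\ln\big(1+\delta^2\tan^2(\theta/2)\big)\,\mathrm d\theta=2\pi\ln(1+\delta),$$
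it is at least $(1+\delta)^{-n}$. ∎

*Proof of Corollary 1.* The lower bound follows from Theorem 1 and the union bound.

For a constant controllable pair, Assumption 1 holds, and every matrix in $\mathrm{GL}^+(n,\mathbb R)$ is a closed-loop transition matrix on $[t_4,T]$ [2, Theorem 3]. Replacing the last arc of (10) by a suitable gain independent of $Q$, we can make $Q_*$ any prescribed rotation. So every left translate of $\mathcal D_\delta$, with $\delta=8/(5L)$, carries a schedule of sensitivity at most $L$.

The set $\mathcal D_\delta$ contains every rotation within $2\delta$ of $\mathcal D_{2\delta}$. By (11) applied to $L/2$, we have $\mu(\mathcal D_{2\delta})\ge e^{-8\omega(L)}$. A volume comparison in $\mathbb R^{n\times n}$ gives a $2\delta$-net of $\mathrm{SO}(n)$ with at most $(1+1/\delta)^{n^2}<L^{n^2}$ points.

Take $\lceil n^2e^{8\omega(L)}\ln L\rceil$ independent Haar-random translates of $\mathcal D_{2\delta}$. They all miss a given net point with probability at most $L^{-n^2}$. Some choice of translates therefore covers the net, and the corresponding translates of $\mathcal D_\delta$ cover $\mathrm{SO}(n)$. ∎

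*Proof of Proposition 1.* Let $H=H(T,0)$ and $M=H^{-1/2}\Phi_A(0,T)\Phi_{\mathrm f}(Q)H^{1/2}$. For $H\succ0$, the three propositions of [3] require, respectively,
$$M=M^{\mathsf T}\succ0,\qquad\|M-I_n\|<1,\qquad M+M^{\mathsf T}\succ0.$$
Each of these conditions implies the last one.

By (2), $M=M_1QM_2$ with fixed $M_1,M_2\in\mathrm{GL}^+(n,\mathbb R)$. Write $M_2^{-\mathsf T}M_1=PU$ with $P\succ0$ and $U\in\mathrm{SO}(n)$. Then $M$ is congruent to $PUQ$, so $PUQ+(PUQ)^{\mathsf T}\succ0$.

Testing this inequality on the complex eigenvectors of $UQ$ shows that all eigenvalues of $UQ$ have positive real part. Hence $UQ\in\mathcal D_{1/\sqrt2}$, and the upper bound in Lemma 6 gives the claim. ∎
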